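# A Three-Quarters Law for the Peak of Epistemic Uncertainty in Delayed Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Bayesian transformer groks, its epistemic uncertainty (EU) has been observed to peak before accuracy becomes high, and then to lose much of its peak value. The existing explanation uses a linear model whose uncertainty is defined through the test label, although the measured EU needs no label. We ask how late a label-free EU can peak, given how far it later falls. We answer this for Bayesian linear models with an argmax readout, trained by Bures–Wasserstein or natural-gradient variational inference. For every design matrix, query and isotropic initialization, the depth of the collapse bounds the accuracy at the peak in closed form. With two classes and natural gradient, if EU later loses a fraction $C$ of its peak value, the accuracy at the peak is at most $\frac34+\frac1{2\pi}\arcsin\big((1-C)^2\big)$. For both flows the two-class bound is optimal at every $C$ and tends to $3/4$ as the collapse becomes complete. A shallow peak, by contrast, can come after any accuracy threshold.

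## 1 Introduction

A model groks when it generalizes long after fitting its training set (Power et al., 2022). Anonymous (2026) followed the posterior of a transformer through this transition on an in-context modular-arithmetic task. They measured EU as the mutual information between the predicted token and the weights, and reported two regularities. The first concerns timing: in eight of nine generalizing runs, EU peaks before held-out accuracy reaches $0.75$. The second concerns depth: in the median generalizing run, EU then loses 57% of its peak value.

To explain the timing, they study Bayesian linear regression and the event that a sampled prediction falls within a tolerance of the true label. Under their approximation, the EU of this event is the binary entropy of the accuracy (their Lemma 4.1 and Remark D.1). It therefore peaks at 50% accuracy whatever the dynamics, and evaluating it requires the label. The EU measured on the transformer is a property of the posterior and the input alone, and its definition does not tie its maximum to any accuracy level.

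We ask whether the second regularity implies the first: *how accurate can a model already be when its label-free EU peaks, if that EU is going to collapse?* We keep the linear model and its variational flow, and let the model predict a class.

**Contributions.** Our answer has three parts. **(1) We locate the source of a label-free peak.** From an isotropic start, uncertainty about a real-valued output never peaks, while uncertainty about the predicted class does under mild conditions. **(2) We prove that depth controls timing.** A later collapse bounds the accuracy at the peak, uniformly over designs, queries, noise levels and initialization scales. The bound holds in finite dimension, without approximation. **(3) We show that the trade-off is exact.** A two-dimensional family that groks attains it in the limit, and also gives EU peaks that occur after generalization.

**Related Work.** The closest result is the peak-timing statement of Anonymous (2026, Remark 4.1), which builds on the linear grokking model of Levi et al. (2024). Xu et al. (2026) and Gning & Dohmatob (2026) prove grokking for point estimates in ridge regression and in a bilinear model. Opus & Lu (2026) measure the spread of independently trained networks across the transition. For regression, Wenger et al. (2025) relate predictive variance to error along a variational gradient flow, and Kramp et al. (2026) follow bias and variance under Langevin dynamics. We know of no earlier bound on the accuracy at a label-free uncertainty peak in terms of the later collapse.

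Several of our tools are classical. We use the spectral description of gradient flow (Advani & Saxe, 2017; Ali et al., 2019). Expressing the error and vote entropy of a perceptron through overlaps goes back to the statistical mechanics of learning (Seung et al., 1992; Engel & Van den Broeck, 2001).

## 2 Linear Classifier and Label-Free Uncertainty

This section defines the model and reduces its uncertainty and accuracy to two scalars. All proofs are in Appendix A.

### 2.1 Model and Variational Dynamics

**Teacher and data.** Fix any design $X\in\mathbb R^{n\times d}$, a noise level $\sigma>0$ and $K\ge2$ classes. Independently for each class $k$, draw $w_k^\star\sim\mathcal N(0,I)$ and observe $y_k\sim\mathcal N(Xw_k^\star,\sigma^2I)$. This is the model of Anonymous (2026) with $K$ outputs, rescaled to unit prior variance. The posterior of $w_k^\star$ is $\mathcal N(A^{-1}b_k,A^{-1})$, where
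$$A=I+\sigma^{-2}X^\top X,\qquad b_k=\sigma^{-2}X^\top y_k .$$

**Two flows.** The variational posterior is $q_t=\bigotimes_k\mathcal N(\mu_{k,t},\Sigma_t)$. It starts from independent means $\mu_{k,0}\sim\mathcal N(0,\rho I)$ and from $\Sigma_0=sI$, with $\rho,s\ge0$. We study the Bures–Wasserstein (BW) flow of Lambert et al. (2022). For $s>0$ we also study the natural-gradient or Fisher–Rao (FR) flow, whose diagonal version underlies IVON (Khan et al., 2018; Shen et al., 2024):
$$
\begin{aligned}
\text{BW:}\quad&\dot\mu_k=b_k-A\mu_k, &&\dot\Sigma=2I-A\Sigma-\Sigma A,\\
\text{FR:}\quad&\dot\mu_k=\Sigma(b_k-A\mu_k), &&\dot\Sigma=\Sigma-\Sigma A\Sigma .
\end{aligned}
$$
Our conclusions do not depend on the clock, so for FR we rename $s(e^t-1)$ as $t$. Substitution then verifies the solutions
$$\mu_{k,t}=u_t(A)\mu_{k,0}+\big(I-u_t(A)\big)A^{-1}b_k,\qquad \Sigma_t=A^{-1}+(sI-A^{-1})\,u_t(A)^j .\tag{1}$$
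Here $u_t(a)=e^{-at}$ and $j=2$ for BW, while $u_t(a)=(1+at)^{-1}$ and $j=1$ for FR.

### 2.2 Uncertainty, Accuracy and Collapse

Fix a unit query $x$ with $Xx\ne0$. It need not resemble the training inputs. Weights $w=(w_k)$ predict the class $z=\arg\max_kx^\top w_k$, and the true class is the one predicted by the teacher.

We define $\mathrm{EU}(t)$ as the mutual information between $z$ and $w\sim q_t$ (Houlsby et al., 2011). Since $w$ determines $z$, this is the entropy of the posterior vote. We define $\mathrm{Acc}(t)$ as the probability that the class with the most votes is the true one. Both quantities are averaged over teacher, noise and initialization. Remark A.1 treats test-set averages in a single run.

A *peak* is a local maximum of EU at a time $t\in(0,\infty)$. Following Anonymous (2026), its *collapse* by time $T\in[t,\infty]$ is
$$C=1-\mathrm{EU}(T)/\mathrm{EU}(t).$$

**Spectral form.** Write $\langle f\rangle=x^\top f(A)x$, which is an average of $f(a)$ over the eigenvalues $a\ge1$ of $A$. With $u=u_t(a)$, $v=1-u$ and $g=1-1/a$, let
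$$V_t=\Big\langle \frac{1-u^j}{a}+su^j\Big\rangle,\qquad M_t=\langle\rho u^2+gv^2\rangle,\qquad Q_t=\langle gv\rangle .\tag{2}$$
These are the posterior variance of a score, the mean square of its posterior mean, and the covariance of that mean with the teacher's score. All three are positive for $t>0$. Define a variance ratio and an angle to the teacher by
$$R_t=V_t/M_t,\qquad \cos\theta_t=Q_t/\sqrt{M_t}.$$

**Lemma 2.1** (Reduction). *For $t>0$, $\mathrm{EU}(t)=F_K(R_t)$ and $\mathrm{Acc}(t)=\mathcal A_K(\theta_t)$, for continuous functions $F_K$ and $\mathcal A_K$ that depend only on $K$. Moreover:*

1. *$F_K$ increases strictly from $0$ to $\log K$, and $F_K(R)/R$ is nonincreasing.*
2. *$F_2(R)/\sqrt R$ is nonincreasing and has a finite positive limit at $0$.*
3. *$\mathcal A_K$ decreases strictly from $1$ to $1/K$ on $[0,\pi/2]$, and $\mathcal A_2(\theta)=1-\theta/\pi$.*
4. *$\mathrm{Acc}(t)$ is nondecreasing.*

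In particular, the peaks of EU are the local maxima of $R_t$, whatever the number of classes.

## 3 From Posterior Variance to an Uncertainty Peak

The most direct label-free quantity is the EU of a real-valued output, $\frac12\log(1+V_t/\sigma^2)$. Anonymous (2026, Lemma D.3) note that its high-dimensional average is monotone when $\Sigma_0$ and $A^{-1}$ are ordered. No other isotropic start produces a peak either.

**Proposition 3.1** (Regression uncertainty does not peak). *Under either flow, $V_t$ is constant or has no local maximum in $(0,\infty)$.*

Uncertainty about the class depends on the variance relative to the size of the mean. It can fall while the variance is still growing.

**Proposition 3.2** (Class uncertainty peaks).

1. *Under BW, suppose that $X$ has full column rank, $\rho>0$ and $s/\rho\le R_\infty$. Then EU has a peak that exceeds both its initial and its final value.*
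2. *Under either flow, fix $X,\sigma,x$ and let $\rho\downarrow0$ with $s\le\rho$. For small $\rho$, EU attains its global maximum in $(0,\infty)$, and every maximizer $t^*$ satisfies*
$$\mathrm{EU}(t^*)\to\log K,\qquad\cos^2\theta_{t^*}\to\frac{\langle a-1\rangle^2}{2\langle a(a-1)\rangle}.$$

The first statement holds because the BW covariance relaxes twice as fast as the mean. The second shows where three quarters comes from. At early times $R_t$ is proportional to $t/(\rho+ct^2)$ for a constant $c$. This is largest when the learned part of the mean is as large as the initial part. Even if the learned part points exactly at the teacher, the angle is then $45^\circ$, and two-class accuracy is $3/4$.

**Remark 3.1.** For a standard Gaussian design with $d/n\to\lambda$ and fixed $\sigma$, we have $\langle a-1\rangle\sim n/\sigma^2$ and $\langle a(a-1)\rangle\sim(1+\lambda)n^2/\sigma^4$ in probability. The limiting two-class accuracy in Proposition 3.2(2) then tends to $\frac12+\frac1\pi\arcsin\frac1{\sqrt{2+2\lambda}}$. This equals $3/4$ at $\lambda=0$ and $2/3$ at $\lambda=1$.

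## 4 A Sharp Trade-Off Between Collapse and Peak Accuracy

The early-time calculation says nothing about large initializations, or about spectra with many time scales. Our main result covers all of these. Define
$$\Gamma_{\rm BW}(\theta)=\cos^2\theta\,\big(1-\tan^{4/3}\theta\big),\qquad\Gamma_{\rm FR}(\theta)=\cos2\theta ,$$
and let $\Gamma$ denote the function for the flow in use. Each decreases from $1$ to $0$ on $[0,\pi/4]$ and is negative on $(\pi/4,\pi/2)$. We write $\Gamma^{-1}:[0,1]\to[0,\pi/4]$ for the inverse.

**Theorem 4.1** (An accurate model has little uncertainty left to lose). *Take any $X,\sigma,x,\rho,s$ as in Section 2, and any $t>0$ with $\dot R_t\ge0$. For every $T\in[t,\infty]$,*
$$R_T/R_t\ \ge\ \Gamma(\theta_t).$$

Every peak has $\dot R_t=0$, so Lemma 2.1 turns this into a statement about accuracy and EU.

**Corollary 4.1** (Three-quarters law). *Suppose that EU peaks at time $t$ and later collapses by $C\in(0,1)$. Throughout $(0,t]$, accuracy is at most $\mathcal A_K\big(\Gamma^{-1}(1-C)\big)$. For $K=2$ it is at most*
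$$1-\frac1\pi\,\Gamma^{-1}\big((1-C)^2\big),\tag{3}$$
*which for FR equals $\frac34+\frac1{2\pi}\arcsin\big((1-C)^2\big)$. As $C\to1$, the two bounds tend to $\mathcal A_K(\pi/4)$ and $3/4$.*

Table 1: **Largest two-class accuracy at an EU peak.** Values of (3), rounded up.

| Collapse $C$ | 10% | 25% | 50% | 75% | 90% |
|---|---|---|---|---|---|
| Bures–Wasserstein | 92.7% | 87.0% | 80.5% | 76.5% | 75.3% |
| Fisher–Rao | 90.1% | 84.6% | 79.1% | 76.0% | 75.2% |

With two classes, a collapse of 5.6% under BW, or 2.5% under FR, already places the peak before the 95% accuracy crossing. The next theorem shows that (3) cannot be improved at any depth.

**Theorem 4.2** (Sharpness). *For either flow and every $\theta\in(0,\pi/4)$, there is a sequence of instances with $n=d=2$ whose EU has its global maximum at a time $t^*\in(0,\infty)$ with*
$$\theta_{t^*}\to\theta,\qquad R_\infty/R_{t^*}\to\Gamma(\theta).$$
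*For $K=2$, also $\mathrm{EU}(\infty)/\mathrm{EU}(t^*)\to\sqrt{\Gamma(\theta)}$. Accuracy on the training inputs tends to $1$ by a time $o(t^*)$, and final accuracy on the query tends to $1$.*

The extremal instances have one fast direction, which carries the training inputs, and one slow direction, which the query also needs. They fit the training set, then pass through the EU peak, and then finish generalizing.

**Remark 4.1.** Taking $\theta$ small puts the global EU peak after any fixed accuracy threshold below $1$. So for label-free EU, the peak need not precede generalization unless it is deep enough. At the other end, the constant $\mathcal A_K(\pi/4)$ is optimal for every $K$. To see this, take $A=aI$ in Proposition 3.2(2) and then let $a\to\infty$. We get $\theta_{t^*}\to\pi/4$ and $R_\infty=1/(a-1)\to0$, so $C\to1$.

The limiting constant needs very little from the covariance dynamics.

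**Proposition 4.1** (Other covariance dynamics). *Let the means follow BW. Replace $V_t$ by any nonnegative, nondecreasing, concave and differentiable function on $[0,\infty)$ that is positive for $t>0$. If $t>0$, $\dot R_t\ge0$ and $T\ge t$, then*
$$\cos\theta_t\le\frac1{\sqrt2}+\sqrt{2R_T/R_t}.$$

By Lemma 2.1(1), $R_T/R_t\le1-C$ whenever $C>0$, so the limit $\mathcal A_K(\pi/4)$ persists. This covers two diagonal posteriors started from $s\le1/\max_iA_{ii}$:

- **Diagonal BW**, where $\dot\Sigma_{ii}=2-2A_{ii}\Sigma_{ii}$.
- **Diagonal natural gradient**, when the columns of $X$ have equal norm. Then $\Sigma_t=\varsigma_tI$, and in the clock $\int\varsigma_t\,dt$ the equations become $\dot\mu_k=b_k-A\mu_k$ and $\dot\varsigma=1-A_{11}\varsigma$.

## 5 Conclusion and Limitations

In the linear model, a deep collapse of label-free EU forces its peak to come early. The trade-off has a closed form that does not involve the data spectrum. Its shape depends on the geometry of the variational flow, but for both geometries it ends at an angle of $45^\circ$ to the teacher, which is 75% accuracy with two classes.

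**Limitations.** We assume fixed features and a well-specified Gaussian model, and we prove nothing about transformers. The benchmark of Anonymous (2026) has 29 classes, so the match between our constant and their $0.75$ threshold is a coincidence. For $K>2$, the bound on $R$ and the limiting constant are optimal, but we do not claim this for the EU bound at each $C$.

The law also relies on the scale invariance of the argmax readout. Take BW with $A=aI$, large $a$ and $\rho=s=0$, so that accuracy is near $1$ for all $t>0$. With a softmax readout, EU starts at zero, and for each $t>0$ it tends to $F_K(R_t)$ as the temperature vanishes. Here $R_t$ falls from $\infty$ to $1/(a-1)$, so a small fixed temperature gives a deep peak at high accuracy.

## References

M. S. Advani and A. M. Saxe. High-dimensional dynamics of generalization error in neural networks. arXiv:1710.03667, 2017.

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. In *AISTATS*, 2019.

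Anonymous. A Bayesian perspective on the role of epistemic uncertainty for delayed generalization in in-context learning. Submitted to ICLR 2027, 2026. Numbering follows the submission; see also arXiv:2604.12434.

A. Engel and C. Van den Broeck. *Statistical Mechanics of Learning*. Cambridge University Press, 2001.

B. M. Gning and E. Dohmatob. Statistical vignettes on the grokking phenomenon. arXiv:2610.18811, 2026.

N. Houlsby, F. Huszár, Z. Ghahramani, and M. Lengyel. Bayesian active learning for classification and preference learning. arXiv:1112.5745, 2011.

M. E. Khan, D. Nielsen, V. Tangkaratt, W. Lin, Y. Gal, and A. Srivastava. Fast and scalable Bayesian deep learning by weight-perturbation in Adam. In *ICML*, 2018.

J. Kramp, J. Lindner, and M. Helias. Dynamics of neural scaling laws in random feature regression with powerlaw-distributed kernel eigenvalues. arXiv:2602.23039, 2026.

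M. Lambert, S. Chewi, F. Bach, S. Bonnabel, and P. Rigollet. Variational inference via Wasserstein gradient flows. In *NeurIPS*, 2022.

N. Levi, A. Beck, and Y. Bar-Sinai. Grokking in linear estimators – a solvable model that groks without understanding. In *ICLR*, 2024.

A. C. Opus and J. Q. Lu. An exploratory replica-overlap probe of the grokking transition. arXiv:2609.25634, 2026.

A. Power, Y. Burda, H. Edwards, I. Babuschkin, and V. Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.

H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. In *COLT*, 1992.

Y. Shen et al. Variational learning is effective for large deep networks. In *ICML*, 2024.

J. Wenger, B. Coker, J. Marusic, and J. P. Cunningham. Variational deep learning via implicit regularization. arXiv:2505.20235, 2025.

M. Xu, G. Vardi, and I. Safran. To grok grokking: Provable grokking in ridge regression. arXiv:2601.19791, 2026.

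## A Proofs for the Linear Classifier

Quantities without a time subscript are evaluated at $t$. We repeatedly use Chebyshev's association inequality. If $p\ge0$ is a weight and $f_1,f_2$ are monotone in $a$ in the same direction, then
$$\langle pf_1f_2\rangle\langle p\rangle\ge\langle pf_1\rangle\langle pf_2\rangle .$$
The inequality reverses when the directions are opposite.

As functions of $a$, $u$ is decreasing, $v$ and $g$ are increasing, and all three lie in $[0,1]$. Put $h=gv-\rho u$. Both $h$ and $h/u$ are increasing in $a$. Since $\dot v=au$ for BW and $\dot v=au^2$ for FR, differentiating (2) gives
$$\dot V=j\,\langle(1-as)u^2\rangle,\qquad\dot M=2\langle\dot v\,h\rangle .\tag{4}$$

### A.1 Spectral reduction

*Proof of Lemma 2.1.* The covariance of $A^{-1}b_k$ and its cross-covariance with $w_k^\star$ both equal $I-A^{-1}=g(A)$. By (1), the pairs $(x^\top\mu_{k,t},x^\top w_k^\star)$ are therefore independent centered Gaussians, with variances $M$ and $1$ and covariance $Q$. Also $x^\top\Sigma_tx=V$.

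The sampled scores can thus be written as $\sqrt M(Z+\sqrt RZ')$, where $Z,Z'\in\mathbb R^K$ are independent standard Gaussians and $Z'$ represents the posterior draw. Hence
$$\mathrm{EU}(t)=\mathbb H\big[\arg\max(Z+\sqrt RZ')\,\big|\,Z\big]=:F_K(R).$$
If $Z_k>Z_l$, swapping $Z'_k$ and $Z'_l$ shows that class $k$ gets strictly more votes than class $l$. The winner is therefore $\arg\max Z$. So $\mathrm{Acc}(t)$ is the probability $\mathcal A_K(\theta_t)$ that two standard Gaussian vectors with coordinatewise correlation $\cos\theta_t$ have the same argmax.

*Part 1.* We use the chain-rule argument behind Han's inequality. Let $B$ be a standard Brownian motion in $\mathbb R^K$, let $z=\arg\max B_1$, and put $J(r)=\mathbb I(z;B_r)$. By dominated convergence, $J$ is continuous on $[0,1]$. Split $B_1$ into $m$ increments $\eta_1,\dots,\eta_m$ over equal intervals. The Markov property and independence give
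$$J\big(\tfrac im\big)-J\big(\tfrac{i-1}m\big)=\mathbb I(z;\eta_i\mid\eta_1,\dots,\eta_{i-1})=\mathbb I(\eta_i;\,z,\eta_1,\dots,\eta_{i-1}).$$
This is nondecreasing in $i$, because the increments are exchangeable and $z$ is symmetric in them. Hence $J$ is convex.

The function $\Psi(r)=\log K-J(1-r)$ is then concave, with $\Psi(0)=0$, and $F_K(R)=\Psi(R/(1+R))$. The vote is almost surely nonuniform for finite $R$, so $\Psi$ attains its maximum $\log K$ only at $r=1$. It follows that $\Psi$ is strictly increasing and $\Psi(r)/r$ is nonincreasing. Both claims follow.

*Part 2.* Let $H_2$ be the binary entropy, and let $\Phi,\phi$ be the standard normal distribution function and density. Then
$$F_2(R)=\mathbb E\,H_2\big(\Phi(Z_1/\sqrt R)\big)=\sqrt R\int H_2(\Phi(r))\,\phi(\sqrt R\,r)\,dr .$$
The claim follows because $H_2\circ\Phi$ is integrable and $\phi(\sqrt R\,r)$ is nonincreasing in $R$.

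*Part 3.* Expanding the indicators of $\{\arg\max=k\}$ in Hermite polynomials gives $\mathcal A_K(\theta)=\sum_ic_i\cos^i\theta$, with $c_i\ge0$, $c_0=1/K$ and $\sum_ic_i=1$. For $K=2$, the event is that two Gaussians with correlation $\cos\theta$ have the same sign, which has probability $1-\theta/\pi$.

*Part 4.* The ratio $\dot v/v$ equals $a/(e^{at}-1)$ for BW and $u/t$ for FR, so it decreases in $a$. Dropping the terms in $\rho$ and applying Chebyshev's inequality with weight $gv$ gives
$$\frac{\dot M}{2M}\le\frac{\langle gv\dot v\rangle}{\langle gv^2\rangle}\le\frac{\langle g\dot v\rangle}{\langle gv\rangle}=\frac{\dot Q}{Q}.$$
Hence $\cos\theta_t$ is nondecreasing. □

### A.2 Existence of peaks

*Proof of Proposition 3.1.* If $s=0$, then $\dot V>0$ by (4). Otherwise divide $\dot V$ by $u_t(1/s)^2$. The ratio $u_t(a)/u_t(1/s)$ increases strictly in $t$ when $1-as>0$, and decreases strictly when $1-as<0$. So $\dot V_t/u_t(1/s)^2$ is identically zero or strictly increasing. In the second case, $\dot V$ can vanish only by passing from negative to positive. □

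*Proof of Proposition 3.2.* For the first part, let $a_0>1$ be the smallest eigenvalue that has positive weight in $\langle\cdot\rangle$. By (2), as $t\to\infty$,
$$V_t=V_\infty+O(e^{-2a_0t}),\qquad M_t=M_\infty-(c_0+o(1))e^{-a_0t}$$
with $c_0>0$. Hence $R_t>R_\infty\ge s/\rho=R_0$ for large $t$, and the maximum of $R$ is interior.

For the second part, put $c=\langle ga^2\rangle=\langle a(a-1)\rangle$ and $t=\sqrt\rho\,\xi$. Expanding (2) gives, uniformly for bounded $\xi$,
$$\sqrt\rho\,R_t\to\frac{j\xi}{1+c\xi^2},\qquad\cos^2\theta_t\to\frac{\xi^2\langle a-1\rangle^2}{1+c\xi^2}.$$
To exclude large $\xi$, let $t_1=\min(t,1)$. We have $v\ge t/(1+t)\ge t_1/2$ and $V_t\le\rho+2t_1$. Hence $R_t\le12/(\langle g\rangle t_1)$ whenever $t_1\ge\rho$. For any fixed $\Xi\ge1$ and small $\rho$, this gives $\sqrt\rho\,R_t\le12/(\langle g\rangle\Xi)$ on $\xi\ge\Xi$.

Taking $\Xi$ large shows that all global maximizers satisfy $\xi\to c^{-1/2}$. Therefore $R_{t^*}\to\infty$, and $\cos^2\theta_{t^*}$ has the stated limit. □

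### A.3 The collapse–accuracy trade-off

We use the hypothesis $\dot R_t\ge0$ twice. It first bounds all later values of $R$ in terms of $Q$ and $M$. It then constrains $Q$ and $M$ in terms of the angle.

**Lemma A.1** (Later values of the ratio). *Let $\dot R_t\ge0$ and $T\ge t$. Then $R_T/R_t\ge Q$ under BW, and $R_T/R_t\ge2Q-M$ under FR.*

*Proof.* By continuity we may assume $T<\infty$.

*BW.* By (4), $\dot R/R=2\langle au^2f\rangle$, where
$$f=\frac{1/a-s}{V}-\frac{h}{uM}$$
is decreasing in $a$. The function $\psi=(1-e^{-2a(T-t)})/a$ is nonnegative and nonincreasing, and $au^2\psi=u^2-u_T^2$. Chebyshev's inequality for $f$ and $\psi$, with weight $au^2$, gives $\langle(u^2-u_T^2)f\rangle\ge0$.

Put $\tilde u=u_T^2/u=u_{2T-t}$ and $\tilde v=1-\tilde u$. Since $V_T-V=\langle(1/a-s)(u^2-u_T^2)\rangle$, the last inequality reads
$$M\,\frac{V_T}{V}\ge M+\langle(u-\tilde u)h\rangle=\langle\rho u_T^2+gv\tilde v\rangle .$$
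Now $\tilde v\ge v_T\ge v_T^2$, and Chebyshev's inequality gives $\langle v\cdot gv_T^2\rangle\ge\langle v\rangle\langle gv_T^2\rangle$. The right side is therefore at least $\langle v\rangle M_T\ge QM_T$. Dividing by $M_T$ proves the claim.

*FR.* Here $\dot R/R=\langle au^2f\rangle$, where $f=(1/a-s)/V-2h/M$ is decreasing. The function $\psi=(T-t)(1+at)/(1+aT)$ is nonnegative and nonincreasing, and $au^2\psi=u-u_T=:\Delta$. As before, $\langle\Delta f\rangle\ge0$. Since $V_T-V=\langle(1/a-s)\Delta\rangle$, this reads
$$M\,\frac{V_T}{V}\ge M+2\langle\Delta h\rangle=M_T-\langle(\rho+g)\Delta^2\rangle .$$
We have $0\le\Delta\le uv_T$. Chebyshev's inequality, once with weight $g$ and twice with weight $1$, gives
$$\langle gu^2v_T^2\rangle\le\frac{\langle gu^2\rangle\langle gv_T^2\rangle}{\langle g\rangle},\qquad\langle u^2v_T^2\rangle\le\langle u^2\rangle\langle v_T^2\rangle\le\frac{\langle u^2\rangle\langle gv_T^2\rangle}{\langle g\rangle}.$$
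Using $\langle gv_T^2\rangle\le M_T$, we obtain
$$\frac{R_T}{R_t}\ge1-\frac{\langle(\rho+g)u^2\rangle}{\langle g\rangle}=\frac{2Q-M}{\langle g\rangle}.$$
Since $\langle g\rangle\le1$, this proves the claim when $2Q-M\ge0$. Otherwise the claim is trivial. □

For the second step, define
$$U=\langle u^2\rangle,\qquad W=\langle guv\rangle,\qquad D=Q-M,\qquad L=1-2Q+M .$$
Here $L$ is the mean squared error of the mean score. Expanding with (2) gives
$$D=\langle uh\rangle=W-\rho U\le W,\qquad L=\langle1-g+(g+\rho)u^2\rangle\ge U .\tag{5}$$

**Lemma A.2** (Geometry while uncertainty is rising). *Let $\dot R_t\ge0$ and $D>0$. Then $QL^2\ge D(1-Q)^2$ under BW, and $LM\ge2D^2$ under FR.*

*Proof. BW.* The function $\zeta=gv/u$ is increasing, and $u^2\zeta=guv$. Chebyshev's inequality for $a$ and $\zeta$, with weight $u^2$, gives $\langle au^2\rangle\le U\langle aguv\rangle/W$. By (4) and (5),
$$\tfrac12\dot M=\langle aguv\rangle-\rho\langle au^2\rangle\ge\frac DW\,\langle aguv\rangle .\tag{6}$$
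Also $\dot V\le2U$ and $V\ge\langle(1-u^2)/a\rangle$. So $\dot M/M\le\dot V/V$ implies
$$UM\ge\frac DW\,\langle aguv\rangle\Big\langle\frac{1-u^2}a\Big\rangle .$$
Since $g\le1$, we have $1-u^2=v(v+2u)\ge u^2\zeta(\zeta+2)$. Put $\bar\zeta=W/U$, the mean of $\zeta$ under the weight $u^2$. Apply Cauchy–Schwarz, and then Jensen's inequality to the convex function $\zeta\sqrt{\zeta+2}$:
$$\langle aguv\rangle\Big\langle\frac{1-u^2}a\Big\rangle\ge\big\langle u^2\zeta\sqrt{\zeta+2}\big\rangle^2\ge U^2\bar\zeta^2(\bar\zeta+2).$$
Hence $M\ge D\bar\zeta(\bar\zeta+2)$, which is the same as $Q\ge D(1+\bar\zeta)^2$. Finally, (5) gives $1+\bar\zeta\ge1+D/L=(1-Q)/L$.

*FR.* Here $v=atu$. Thus $V\ge t\langle u\rangle$, and (4) gives $\dot V\le U$ and $t\dot M=2\langle uvh\rangle$. Chebyshev's inequality with weight $u$ gives
$$\langle uvh\rangle\langle u\rangle\ge\langle uv\rangle\langle uh\rangle\ge WD .$$
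So $\dot M/M\le\dot V/V$ implies $UM\ge2WD$, and (5) finishes the proof. □

*Proof of Theorem 4.1.* Put $\omega=\tan^2\theta_t$ and $\beta=D/Q<1$. In this notation,
$$\Gamma_{\rm BW}=\frac{1-\omega^{2/3}}{1+\omega},\qquad\Gamma_{\rm FR}=\frac{1-\omega}{1+\omega},$$
so we may assume $\omega<1$. From $M=Q(1-\beta)=Q^2(1+\omega)$ we get
$$Q=\frac{1-\beta}{1+\omega},\qquad 2Q-M=\frac{1-\beta^2}{1+\omega},\qquad1-Q=\frac{\omega+\beta}{1+\omega},\qquad L=\frac{\omega+\beta^2}{1+\omega}.$$
By Lemma A.1, it suffices to show that $\beta\le\omega^{2/3}$ under BW and $\beta^2\le\omega$ under FR.

*BW.* The claim is trivial if $\beta\le0$. Otherwise Lemma A.2 gives $\omega+\beta^2\ge\sqrt\beta\,(\omega+\beta)$. This rearranges to
$$(1-\sqrt\beta)\big(\omega-\beta^{3/2}\big)\ge0,$$
and the first factor is positive.

*FR.* We have the identity $LM-D^2=M-Q^2=Q^2\omega$. If $D>0$, Lemma A.2 then gives $D^2\le Q^2\omega$. If $D\le0$, then $|D|=M-Q\le M-Q^2=Q^2\omega$ because $Q\le1$. Hence $|\beta|\le\omega\le\sqrt\omega$. □

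*Proof of Corollary 4.1.* At a peak $\dot R_t=0$, and $C>0$ implies $R_T<R_t$. Lemma 2.1(1) and Theorem 4.1 give $1-C\ge R_T/R_t\ge\Gamma(\theta_t)$. For $K=2$, Lemma 2.1(2) improves this to $(1-C)^2\ge\Gamma(\theta_t)$. Now invert $\Gamma$ and apply parts 3 and 4 of Lemma 2.1. □

### A.4 Extremal instances

*Proof of Theorem 4.2.* Fix $\kappa>0$, put $\delta=\kappa/(1+\kappa)$, and let $m\to\infty$. Take $\sigma=1$ and let $X$ have the two rows
$$\Big(\sqrt{(m^3-1)/2},\ \pm\sqrt{(m-1)/2}\Big),$$
so that $A=\operatorname{diag}(m^3,m)$. Take $x=(\sqrt\delta,\sqrt{1-\delta})$, $\rho=1/m$ and $s=m^{-3}$.

In this proof, $u=u_t(m)$ and $v=1-u$ refer to the slow direction, and depend only on $\xi=mt$. Uniformly in time,
$$mV_t=(1-\delta)(1-u^j)+O(m^{-2}),\qquad M_t=\delta\big(1-u_t(m^3)\big)^2+(1-\delta)v^2+O(m^{-1}).$$
For $\xi\ge m^{-3/2}$, we have $u_t(m^3)\le m^{-1/2}$. For $\xi\le m^{-3/2}$, we have $mV_t=O(m^{-3/2})$ and $M_t\ge(1-\delta)u^2/m$, so $mR_t=O(m^{-1/2})$. Together, these show that
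$$mR_t\to\varphi(v)=\frac{1-(1-v)^j}{\kappa+v^2}\qquad\text{uniformly on }[0,\infty].$$
For $v$ in compact subsets of $(0,1)$, also $Q_t\to\delta+(1-\delta)v$ uniformly. Hence
$$\tan^2\theta_t=\frac{M_t-Q_t^2}{Q_t^2}\to\omega:=\frac{\kappa u^2}{(\kappa+v)^2}.$$

*BW.* The derivative $\varphi'$ has the sign of $\kappa u-v^2$. So $\varphi$ has a unique maximizer, given by $\kappa=v^2/u$. At that point,
$$\omega=u^3,\qquad\frac{\varphi(1)}{\varphi(v)}=\frac{1-u^2}{1+u^3}=\frac{1-\omega^{2/3}}{1+\omega}.$$

*FR.* The derivative $\varphi'$ has the sign of $\kappa-v^2$. For $\kappa<1$, the unique maximizer is $v=\sqrt\kappa$. At that point,
$$\omega=\Big(\frac{1-v}{1+v}\Big)^2,\qquad\frac{\varphi(1)}{\varphi(v)}=\frac{2v}{1+v^2}=\frac{1-\omega}{1+\omega}.$$

In both cases, every $\omega\in(0,1)$ arises from some $\kappa$. By uniform convergence, the values of $v$ at the global maximizers of $R_t$ converge to the maximizer of $\varphi$. This proves the first two limits and shows that $t^*$ has order $1/m$. Since $R_t=O(1/m)$, Lemma 2.1(2) gives the limit for EU.

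A normalized training input puts weight $1-O(m^{-2})$ on the fast direction. For such an input, $Q_t\to1$ and $M_t\to1$ at $t=m^{-5/2}=o(t^*)$, so its accuracy tends to $1$. For the query, $\cos^2\theta_\infty=\langle g\rangle\to1$. □

### A.5 Other covariance dynamics and test-set averages

*Proof of Proposition 4.1.* Concavity and $V_0\ge0$ give $t\dot V\le V$, so $t\dot M\le M$. Suppose that $D>0$. Inequality (6) involves only the means, so it still holds. Using $at\ge v$ and $gu\le1$,
$$M\ge\frac{2D}W\langle guv^2\rangle\ge\frac{2D}W\big\langle(guv)^2\big\rangle\ge2DW\ge2D^2 .$$
Thus, whatever the sign of $D$,
$$\cos\theta_t-\sqrt M=D/\sqrt M\le1/\sqrt2 .$$
Next, $V_T\ge V$ and $M_T\le\rho U+1$, so
$$\frac{R_T}{R_t}\ge\frac{\rho U+\langle gv^2\rangle}{\rho U+1}\ge\langle gv^2\rangle\ge Q^2=M\cos^2\theta_t .$$
If $\cos\theta_t\ge1/\sqrt2$, this gives $M\le2R_T/R_t$ and the claim follows. Otherwise there is nothing to prove. □

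**Remark A.1** (A single run in high dimension). The proof of Theorem 4.1 only needs $\langle\cdot\rangle$ to be a compactly supported probability average on $[1,\infty)$ with $\langle g\rangle>0$. Let $X$ be standard Gaussian, with $d/n\to\lambda\in(0,\infty)$ and $n/\sigma^2\to\gamma\in(0,\infty)$. Draw test inputs from $\mathcal N(0,I/d)$.

Given the run, the mean scores and teacher scores are jointly Gaussian. Their covariance is $1/d$ times the Gram matrix of the vectors $\mu_{k,t}$ and $w_k^\star$. Given $X$, each entry is, in the eigenbasis of $A$, an average of $d$ independent terms with bounded variance. Also $x^\top\Sigma_tx$ concentrates at $\operatorname{Tr}\Sigma_t/d$.

At each $t>0$, the test-averaged EU and accuracy therefore converge in probability to $F_K(R_t)$ and $\mathcal A_K(\theta_t)$, computed with $a=1+\gamma\nu$ and $\nu$ following the Marchenko–Pastur law of ratio $\lambda$. Corollary 4.1 holds for these limiting curves.
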